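\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,array}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\minisec}[1]{\par\smallskip\noindent\textbf{\sffamily #1}\enspace}
\newcommand{\case}[1]{\par\smallskip\noindent[\,#1\,]\enspace}
\newenvironment{steps}{\par\smallskip\noindent
  \begin{tabular}{@{}>{\footnotesize}r p{.52\linewidth} >{\footnotesize\raggedright\arraybackslash}p{.38\linewidth}@{}}}
  {\end{tabular}\par\smallskip}
\newcommand{\act}{\mathfrak{a}}
\newcommand{\at}[1]{@_{#1}\,}
\newcommand{\store}[1]{{\downarrow}#1\cdot}
\newcommand{\imp}{\Rightarrow}
\newcommand{\code}[1]{\lceil #1\rceil}
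\newcommand{\cons}{\mathbin{::}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\sy}[1]{\mathsf{#1}}
\newcommand{\Tm}{\mathrm{Tm}}
\newcommand{\At}{\mathrm{At}}
\newcommand{\Ax}{\mathrm{Ax}}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\HDFOLS}{\mathsf{HDFOLS}}
\newcommand{\Gaina}{G\u{a}in\u{a}}
\newcommand{\Tutu}{\c{T}u\c{t}u}

\title{Initial Semantics Beyond Horn Clauses\\ in Hybrid-Dynamic First-Order Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\Gaina\ and \Tutu\ proved that every set of Horn clauses of hybrid-dynamic first-order logic has a reachable initial model and satisfies Herbrand's theorem.
We study how far these results extend, for signatures with at least one nominal constant.
Say that a theory \emph{admits initial semantics} if it has a reachable initial model whichever nominal or rigid constants and atomic facts are added to it.
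We show that:
(a)~both results hold for \emph{programs}, which are strictly more expressive sets of clauses whose conditions may use necessity over actions built from graphs of nominal operations;
(b)~a recursively enumerable theory over a finite signature admits initial semantics if and only if its models are exactly the submodels of the reducts of the models of some finite program with hidden symbols, and such a program, with only one non-Horn clause, can be computed from the theory; and
(c)~no effective fragment achieves this without hidden symbols: over a certain finite signature, no recursively enumerable, or even $\Sigma^1_1$, set of sentences that admit initial semantics provides axioms for all such sentences.
We also show that entailment of atoms by finite programs is $\Pi^1_1$-complete.
\end{abstract}

\noindent\textbf{Keywords:} Hybrid logic, Dynamic logic, Initial semantics, Hidden symbols, Herbrand's theorem

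\section{Introduction}

A specification of a reconfigurable system describes both the data held in each configuration and the transitions between configurations.
The hybrid-dynamic first-order logic $\HDFOLS$ of \Gaina\ and \Tutu~\cite{GT19} does so by means of Kripke structures whose worlds form an algebra and carry first-order models.
The main results of~\cite{GT19} are that sets of Horn clauses of this logic have reachable initial models, and that the queries they entail have answer substitutions.
An initial model singles out the system that a specification is meant to describe, so one would like to know which specifications have one.

Horn clauses leave out some natural requirements.
Consider the rule `if $p$ holds in every configuration of the run $o,\sigma(o),\sigma(\sigma(o)),\dots$, then raise the flag $g$'.
When the modality $\lambda$ is the graph of $\sigma$, the rule reads
\begin{equation}\label{eq:example}
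  \bigl(\at{o}[\lambda^*]\,\store{z} p(z)\bigr)\imp g(o).
\end{equation}
Its conclusion depends on infinitely many facts, which never happens with Horn clauses.
Yet it has a reachable initial model, and it keeps one when arbitrary constants and atomic facts are added.
In the terminology of algebraic specification~\cite{MM84,Tar86}, it \emph{admits initial semantics}.

We show that, up to hidden symbols, one rule of this kind is all that Horn clauses lack for effectively given theories.
Throughout, signatures have a nominal constant.
\begin{itemize}
\item Initiality and Herbrand's theorem hold for \emph{programs}, a class of sets of clauses that covers the Horn clauses of~\cite{GT19} as well as~\eqref{eq:example} (Theorems~\ref{thm:init} and~\ref{thm:herbrand}).
\item Conversely, consider a recursively enumerable (r.e.) set of arbitrary sentences over a finite signature. If it admits initial semantics, then its models are exactly the reducts of the models of a \emph{finite} program with one non-Horn clause. This leads to a characterization of such theories (Theorem~\ref{thm:complete}).
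\item Hidden symbols cannot be avoided by a better choice of clauses. There is a finite signature over which every r.e.\ fragment that contains the atoms and satisfies the reachable-initiality theorem misses some sentence that admits initial semantics, even if infinitely many axioms may be used (Theorem~\ref{thm:nosyntax}).
\end{itemize}
The first item rests on a classical argument. The other two are the main contributions.

Section~\ref{sec:logic} recalls the logic.
Sections~\ref{sec:init} and~\ref{sec:herbrand} deal with initiality and Herbrand's theorem, Section~\ref{sec:complete} with the converse, and Section~\ref{sec:hidden} with the need for hidden symbols.
Earlier work and remaining questions are the subject of Sections~\ref{sec:related} and~\ref{sec:concl}.

\section{Hybrid-Dynamic First-Order Logic}\label{sec:logic}

We follow the definitions of~\cite{GT19}, with lighter notation.

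\minisec{Signatures}
A signature $\Delta=(\Sigma^{n},\Sigma^{r}\subseteq\Sigma)$ has a first-order \emph{nominal} part $\Sigma^n$, with a single sort $\star$, and a many-sorted first-order part $\Sigma$.
The sorts and symbols of the subsignature $\Sigma^r$ are \emph{rigid}, and the others in $\Sigma$ are \emph{flexible}.
We call $\star$ and the rigid sorts \emph{shared}.
By $\Delta[C]$ we mean $\Delta$ extended with a set $C$ of new nominal or rigid constants. A block $X$ of \emph{variables} is a finite set of this kind.
We always assume that $\Sigma^n$ has a constant $o$. (Without one, the model with no worlds is an initial model of every theory.)

\minisec{Kripke structures}
A model $A=(W,M)$ consists of a $\Sigma^n$-structure $W$, whose elements are the \emph{worlds}, and a $\Sigma$-structure $M_w$ for each world $w$. All the $M_w$ agree on $\Sigma^r$, and their carriers may be empty.
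We write $A_x$ for the interpretation of a symbol, term or action $x$.
A \emph{homomorphism} $(W,M)\to(W',M')$ consists of first-order homomorphisms $h\colon W\to W'$ and $h_w\colon M_w\to M'_{h(w)}$, where the $h_w$ agree on rigid sorts.
The model $(W,M)$ is a \emph{submodel} of $(W',M')$ if $W$ is a substructure of $W'$ and each $M_w$ is a substructure of $M'_w$.
The \emph{reduct} of a model to a smaller signature forgets the additional, or \emph{hidden}, sorts and symbols; it keeps all worlds.

\minisec{Actions and terms}
\emph{Modalities} are the binary nominal relation symbols.
\emph{Actions} $\act$ are built from modalities by composition~($;$), union~($+$) and reflexive-transitive closure~($^*$), and denote relations on worlds.
\emph{Nominal terms} $k$ are ground $\Sigma^n$-terms.
The sets $\Tm_k$ of \emph{hybrid terms} are generated by three rules: for a well-sorted tuple $\bar t$ from $\Tm_k$, the set $\Tm_k$ contains $\sigma(\bar t)$ if $\sigma$ is rigid; it contains $\sigma(k,\bar t)$ if $\sigma$ is flexible; and a term of rigid sort that belongs to one $\Tm_k$ belongs to all.
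A term in $\Tm_k$ denotes an element of the local structure at $A_k$. The extra argument of a flexible symbol names the world where that symbol is interpreted.

\minisec{Sentences}
With $\lambda$, $\varpi$ and $\pi$ ranging over nominal, rigid and flexible relation symbols, respectively, \emph{atoms} and \emph{sentences} are given by
\begin{align*}
\rho &::= k_1=k_2 \mid \lambda(\bar k)\mid t_1=_k t_2\mid \varpi(\bar t)\mid \pi(k,\bar t) \qquad (t_1,t_2,\bar t\text{ from }\Tm_k),\\
\gamma &::= \rho\mid \act(k_1,k_2)\mid \neg\gamma\mid {\textstyle\bigwedge}\Gamma\mid \at{k}\gamma\mid \store{z}\gamma\mid \forall X\cdot\gamma\mid [\act]\gamma\mid(\sigma)\gamma.
\end{align*}
Here $\Gamma$ is finite, $z$ is a nominal variable, $\sigma$ is a unary nominal operation, and the sentences under ${\downarrow}z$ and $\forall X$ are over $\Delta[z]$ and $\Delta[X]$.
The operators $\bigvee$, $\imp$, $\exists$ and $\langle\act\rangle$ are the usual abbreviations.
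An equation of rigid sort written without a subscript has subscript $o$.

\minisec{Satisfaction}
Atoms and \emph{action relations} $\act(k_1,k_2)$ have their evident meaning, independent of the current world $w$, and the Boolean connectives are classical.
The sentences $\at{k}\gamma$, $(\sigma)\gamma$ and $[\act]\gamma$ hold at $w$ if $\gamma$ holds at $A_k$, at $A_\sigma(w)$ and at all $\act$-successors of $w$, respectively.
The sentence $\store{z}\gamma$ holds at $w$ if $\gamma$ holds at $w$ once $z$ is interpreted as $w$, and $\forall X\cdot\gamma$ holds at $w$ if $\gamma$ holds at $w$ in all $\Delta[X]$-expansions.
We write $A\models^w\gamma$ for truth at $w$, and $A\models\gamma$ for truth at all worlds.
Entailment and equivalence of \emph{theories}, that is, of sets of sentences, refer to the latter.

Let $\At(A)$ be the set of atoms true in $A$.
A model $A$ is \emph{named} if all its elements of shared sorts are values of terms.
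It is \emph{reachable} if, in addition, for every $k$, all elements of the local structure at $A_k$ are values of terms in $\Tm_k$.
A \emph{ground substitution} $\theta$ for $X$ maps variables to $\Delta$-terms of the same sort; $A^\theta$ is the expansion of $A$ that interprets each $x$ as $A_{\theta(x)}$.
A model of a theory is \emph{initial} if it has exactly one homomorphism to each model of that theory.

\begin{fact}[{see \cite[Sections 2 and 3.1]{GT19}}]\label{fact:basic}\leavevmode
\begin{enumerate}
\item Homomorphisms preserve values of terms, atoms, and the relations denoted by actions. There is at most one homomorphism from a reachable model to a given model.
\item Satisfaction is invariant under reducts, and $A\models^w\theta(\gamma)$ iff $A^\theta\models^w\gamma$. If $A$ is named, then all its $\Delta[X]$-expansions have the form $A^\theta$.
\item In every model, the values of the terms form a reachable submodel.
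\item Every set of atoms has a reachable initial model.
\end{enumerate}
\end{fact}

\minisec{A first-order reading}
Let $L(\Delta)$ be the single-sorted first-order language with the following symbols: a unary predicate for each shared sort; a binary predicate for each flexible sort, relating a world to its local elements; the operation and relation symbols of $\Delta$, the flexible ones with an extra argument; and a binary predicate for each compound action.
Let $\act^{\le n}(u,u')$ be the formula saying that $u,u'$ are worlds joined by an $\act$-path of length at most $n$.
The axioms $\Ax(\Delta)$ state that operations respect sorts, that action predicates relate only worlds, that $;$ and $+$ have their intended meaning, and that each $\act^{\le n}$ implies $\act^*$.
A model of $\Ax(\Delta)$ is \emph{standard} if, for every action $\act$, it omits the type
\[
\tau_\act=\{\act^*(u,u')\}\cup\{\neg\act^{\le n}(u,u')\mid n\in\omega\}.
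\]
An elementary substructure of a standard model is standard.

Restricting a model $S$ of $\Ax(\Delta)$ to well-sorted arguments gives a $\Delta$-model $S^\sharp$.
Up to isomorphism, every $\Delta$-model $A$ arises in this way from a standard model $A^\flat$: take the disjoint union of the carriers of $A$, and extend the operations arbitrarily.
Transcribing the definition of satisfaction gives a computable translation $\gamma\mapsto\gamma^\flat$ such that, for standard $S$, we have $S\models\gamma^\flat$ iff $S^\sharp\models\gamma$.
If $\gamma$ contains no compound action, this holds for all models $S$ of $\Ax(\Delta)$.
We identify an atom with its translation.

\section{Initiality}\label{sec:init}

\begin{definition}[Initial semantics]
A theory $T$ over $\Delta$ \emph{admits initial semantics} if, for every set $C$ of new nominal or rigid constants and every set $E$ of atoms over $\Delta[C]$, the theory $T\cup E$ has a reachable initial model over $\Delta[C]$.
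\end{definition}

Our two main theorems use this property through the following lemma.

\begin{lemma}[Closed models]\label{lem:closed}
Let $A$ be a named model and $T$ a theory such that $T\cup\At(A)$ has a reachable initial model.
If every atom entailed by $T\cup\At(A)$ is true in $A$, then $A\models T$.
\end{lemma}
\begin{proof}
Let $I$ be that initial model.
Homomorphisms preserve atoms, so the atoms true in $I$ are those entailed by $T\cup\At(A)$. Hence $\At(I)=\At(A)$.
In particular, $A_k\mapsto I_k$ is an isomorphism between the structures of worlds, and the two models satisfy the same action relations.

We claim that $A\models\at{k}\gamma$ iff $I\models\at{k}\gamma$, for all $k$ and $\gamma$, by induction on the number of sentence-building operators in $\gamma$.
The base cases have just been settled, and the Boolean cases are immediate.
In any named model, the remaining cases reduce to smaller sentences as follows:
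\begin{center}
\begin{tabular}{l@{\quad holds iff\quad}l}
$\at{k}\at{k'}\gamma$ & $\at{k'}\gamma$ holds,\\
$\at{k}(\sigma)\gamma$ & $\at{\sigma(k)}\gamma$ holds,\\
$\at{k}\store{z}\gamma$ & $\at{k}\gamma[k/z]$ holds,\\
$\at{k}\forall X\cdot\gamma$ & $\at{k}\theta(\gamma)$ holds for all ground substitutions $\theta$,\\
$\at{k}[\act]\gamma$ & $\at{k'}\gamma$ holds for all $k'$ such that $\act(k,k')$ holds.
\end{tabular}
\end{center}
This proves the claim. Since $I\models T$ and every world of $A$ is some $A_k$, we get $A\models T$.
\end{proof}

\subsection{Clauses with stable conditions}

A \emph{clause} is a sentence generated by the grammar
\[
\gamma::=\rho\mid \at{k}\gamma\mid\store{z}\gamma\mid\forall X\cdot\gamma\mid[\act]\gamma\mid(\sigma)\gamma\mid\chi\imp\gamma,
\]
where the sentences $\chi$, called the \emph{conditions} of the clause, are arbitrary for now.
The \emph{Horn clauses} of~\cite{GT19} are those whose conditions are conjunctions of atoms and action relations.
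A \emph{simple clause} is a Horn clause $\forall X\cdot(\bigwedge H\imp\rho)$, where $H$ is a finite, possibly empty, set of atoms.

\begin{definition}[Stability]
Let $\Gamma_0$ be a set of simple clauses over $\Delta$.
A sentence $\chi$ over $\Delta[X]$ is \emph{$\Gamma_0$-stable} if $A\models^w\chi$ implies $B\models^{h(w)}\chi$ for every $\Delta[X]$-homomorphism $h\colon A\to B$ between models of $\Gamma_0$.
\end{definition}

Let $h_i\colon A\to B_i$ be a family of $\Delta$-homomorphisms, possibly indexed by a class.
Each $\Delta[X]$-expansion $A'$ of $A$ \emph{induces} expansions $B_i'$, which interpret $x\in X$ as the image of $A'_x$ under $h_i$.
The family is \emph{reflecting} if, for all $X$ and $A'$, every atom true in all the $B'_i$ is true in $A'$.
In that case the family $h_i\colon A'\to B'_i$ is reflecting too.

\begin{proposition}\label{prop:reflect}
Let $h_i\colon A\to B_i$ be a reflecting family of homomorphisms between models of $\Gamma_0$, and $\gamma$ a clause with $\Gamma_0$-stable conditions.
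If $B_i\models^{h_i(w)}\gamma$ for all $i$, then $A\models^w\gamma$.
\end{proposition}
\begin{proof}
We use induction on $\gamma$, for all signatures, families and worlds at once.
\case{$\rho$} This is the reflection property for $X=\emptyset$.
\case{$\at{k}\gamma$ and $(\sigma)\gamma$} Apply the induction hypothesis at $A_k$ or at $A_\sigma(w)$. Their images under $h_i$ are $(B_i)_k$ and $(B_i)_\sigma(h_i(w))$.
\case{$[\act]\gamma$} If $(w,w')\in A_\act$, then $(h_i(w),h_i(w'))\in(B_i)_\act$. So $B_i\models^{h_i(w')}\gamma$ for all $i$, and thus $A\models^{w'}\gamma$.
\case{$\forall X\cdot\gamma$} For any expansion $A'$, each induced $B'_i$ satisfies $\gamma$ at $h_i(w)$. Hence $A'\models^w\gamma$.
\case{$\store{z}\gamma$} Argue in the same way with the expansion that interprets $z$ as $w$. The induced expansions interpret $z$ as $h_i(w)$.
\case{$\chi\imp\gamma$} Suppose $A\models^w\chi$. By stability, $B_i\models^{h_i(w)}\chi$, and so $B_i\models^{h_i(w)}\gamma$, for all $i$. The induction hypothesis gives $A\models^w\gamma$.
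\end{proof}

\subsection{Programs}

For a modality $\lambda$ and a unary nominal operation $\sigma$, let $\Gr(\lambda,\sigma)$ consist of the simple clauses
\[
\forall z\cdot\lambda(z,\sigma(z))\qquad\text{and}\qquad\forall z,z'\cdot(\lambda(z,z')\imp z'=\sigma(z)).
\]

\begin{definition}[Program]
Let $\Pi$ be a set of clauses.
An action $\mathfrak d$ is \emph{operational in $\Pi$} if, for each modality $\lambda$ in $\mathfrak d$, there is a $\sigma$ with $\Gr(\lambda,\sigma)\subseteq\Pi$.
The \emph{$\Pi$-positive} sentences are built from atoms and action relations using $\bigwedge$, $\bigvee$, $@_k$, ${\downarrow}z$, $\exists X$, $(\sigma)$, $\langle\act\rangle$ for arbitrary $\act$, and $[\mathfrak d]$ for operational $\mathfrak d$.
The set $\Pi$ is a \emph{program} if all conditions of its clauses are $\Pi$-positive.
\end{definition}

Every set of Horn clauses is a program, and it is decidable whether a finite set of clauses is a program.

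\begin{lemma}\label{lem:positive}
Every $\Pi$-positive sentence is $\Pi_0$-stable, where $\Pi_0$ is the set of simple clauses in $\Pi$.
\end{lemma}
\begin{proof}
We use induction on the sentence. Let $h\colon A\to B$ be a homomorphism between models of $\Pi_0$.
All cases other than necessity follow from Fact~\ref{fact:basic}(1), by sending witnesses along $h$.

Suppose $A\models^w[\mathfrak d]\chi$ and $(h(w),v)\in B_{\mathfrak d}$.
Then $v$ is reached from $h(w)$ along some word $\lambda_1\dots\lambda_n$ in the regular language of $\mathfrak d$.
In both models, each $\lambda_i$ is the graph of an operation $\sigma_i$. So $v=B_{\sigma_n}(\cdots B_{\sigma_1}(h(w)))$.
The world $w'=A_{\sigma_n}(\cdots A_{\sigma_1}(w))$ therefore satisfies $(w,w')\in A_{\mathfrak d}$ and $h(w')=v$.
Hence $A\models^{w'}\chi$, and $B\models^v\chi$ by the induction hypothesis.
\end{proof}

\begin{theorem}[Initiality]\label{thm:init}
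Let $\Gamma$ be a set of clauses whose conditions are $\Gamma_0$-stable for some set $\Gamma_0\subseteq\Gamma$ of simple clauses.
Then $\Gamma$ admits initial semantics. In particular, every program does.
\end{theorem}
\begin{proof}
The hypothesis survives the addition of constants and atoms, so it suffices to find a reachable initial model of $\Gamma$.
Let $I$ be a reachable initial model of the set of atoms entailed by $\Gamma$.
Each model $B$ of $\Gamma$ receives a unique homomorphism $h_B\colon I\to B$, and it remains to prove that $I\models\Gamma$.

The family of all $h_B$ is reflecting.
Indeed, every expansion of $I$ by variables has the form $I^\theta$, and it induces the expansions $B^\theta$.
If these all satisfy an atom $\rho$, then $\Gamma\models\theta(\rho)$, so $I\models\theta(\rho)$, and thus $I^\theta\models\rho$.
Now:
\begin{steps}
1 & the conditions of $\Gamma_0$ are $\emptyset$-stable & by Fact~\ref{fact:basic}(1)\\
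2 & $I\models\Gamma_0$ & by 1 and Proposition~\ref{prop:reflect} for $\emptyset$\\
3 & each $h_B$ is a map between models of $\Gamma_0$ & by 2, since $\Gamma_0\subseteq\Gamma$\\
4 & $I\models\Gamma$ & by 3 and Proposition~\ref{prop:reflect} for $\Gamma_0$
\end{steps}
\noindent The statement about programs follows by Lemma~\ref{lem:positive}.
\end{proof}

To see that this is a proper extension of~\cite{GT19}, we record that Horn clauses stay within first-order logic.

\begin{proposition}\label{prop:horn}
If $\Gamma$ is a set of Horn clauses and $E$ a set of atoms, then every atom entailed by $\Gamma\cup E$ is entailed by $\Gamma\cup E_0$ for some finite $E_0\subseteq E$.
Over finite signatures, entailment of atoms by finite sets of Horn clauses is r.e.
\end{proposition}
\begin{proof}
A Horn clause $\gamma$ is equivalent to $\forall z\cdot\at{z}\gamma$.
Push $@$ inwards, using the first three reductions in the proof of Lemma~\ref{lem:closed}, and rewriting $\at{k}[\act]\gamma'$ as $\forall z'\cdot(\act(k,z')\imp\at{z'}\gamma')$.
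Moving the quantifiers to the front then gives $\forall X\cdot(\bigwedge H\imp\rho)$, where $H$ consists of atoms and action relations.
An action relation holds iff there is a path labelled by one of the words of the action.
Choose such words in all possible ways, and use new variables for the worlds on the paths. This gives an r.e.\ set of simple clauses equivalent to $\gamma$.

Simple clauses contain no compound actions, so their entailment is first-order entailment modulo $\Ax(\Delta)$.
Both claims follow from the compactness and completeness of first-order logic.
\end{proof}

\begin{example}
Let $p$ and $g$ be unary nominal relations, and let $\Pi$ consist of $\Gr(\lambda,\sigma)$ and~\eqref{eq:example}.
This program entails $g(o)$ from the facts $\{p(\sigma^n(o))\mid n\in\omega\}$.
No finite set of these facts suffices: interpret $\sigma$ as the successor on $\omega$, $p$ as a finite set and $g$ as $\emptyset$.
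So no set of Horn clauses, even an infinite one with hidden symbols, draws the same atomic conclusions as $\Pi$ from all sets of facts.
\end{example}

\section{Herbrand's theorem}\label{sec:herbrand}

Let $\Gamma_0\subseteq\Gamma$ be as in Theorem~\ref{thm:init}.
A \emph{query} is a sentence $\exists X\cdot\at{k}\chi$, where $k$ is a nominal term and $\chi$ a $\Gamma_0$-stable sentence, both over $\Delta[X]$.
For a program $\Pi$, any $\Pi$-positive $\chi$ may be used.
The queries of~\cite{GT19} are obtained when $\chi$ is a conjunction of atoms and action relations.

\begin{theorem}[Herbrand's theorem]\label{thm:herbrand}
For $\Gamma$ as in Theorem~\ref{thm:init}, with reachable initial model $I$, and for every query $\exists X\cdot\at{k}\chi$, these statements are equivalent:
\begin{enumerate}
\item $\Gamma\models\exists X\cdot\at{k}\chi$.
\item $I\models\exists X\cdot\at{k}\chi$.
\item $\Gamma\models\theta(\at{k}\chi)$ for some ground substitution $\theta$.
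\end{enumerate}
\end{theorem}
\begin{proof}
The implication $1\imp2$ holds because $I\models\Gamma$, and $3\imp1$ by Fact~\ref{fact:basic}(2).
For $2\imp3$, the reachability of $I$ provides $\theta$ with $I^\theta\models\at{k}\chi$. For every model $B$ of $\Gamma$ we then have:
\begin{steps}
1 & the homomorphism $I\to B$ is one from $I^\theta$ to $B^\theta$ & as it preserves values of terms\\
2 & $B^\theta\models\at{k}\chi$ & by the stability of $\chi$\\
3 & $B\models\theta(\at{k}\chi)$ & by Fact~\ref{fact:basic}(2)
\end{steps}
\noindent Hence $\Gamma\models\theta(\at{k}\chi)$.
\end{proof}

\section{Expressive completeness}\label{sec:complete}

We now compile an arbitrary r.e.\ theory into a finite program.
The construction has two levels: the basic one compresses r.e.\ sets of simple clauses, and the upper one reduces full sentences to simple clauses and one further clause.

Both levels use the following device.
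To \emph{add a coding sort} to a finite signature is to add a rigid sort $U$, a rigid constant $\sy{nil}$ and a rigid binary operation $\cons$ on $U$, a rigid operation $\iota_s\colon s\to U$ for each old rigid sort $s$, and a flexible constant $\iota_\star$ of sort $U$.
For $x$ of any old shared sort $s$, including $\star$, the expression $\code{x}=\iota_s(x)$ is then a term of sort $U$.
We write $\langle t_1,\dots,t_n\rangle$ for $t_1\cons(\cdots(t_n\cons\sy{nil}))$, and represent numbers by $0=\sy{nil}$ and $n+1=\sy{nil}\cons n$.

Every model of the old signature has a \emph{free expansion}.
In it, $U$ is the absolutely free $\{\sy{nil},\cons\}$-algebra generated by the disjoint union of the old shared carriers, and the $\iota_s$ are the inclusions of the generators.

\subsection{The basic level}

The next result adapts the finite-axiomatizability theorems of Kleene~\cite{Kle52} and of Craig and Vaught~\cite{CV58} to simple clauses.
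We use the theorem of Andr\'eka and N\'emeti~\cite{AN78} in this form: every r.e.\ relation on the ground terms over finitely many function symbols is the interpretation of a predicate in the least Herbrand model of a finite set of definite clauses, with no equality and no further function symbols.
By applying it once to a universal r.e.\ relation, we may take the clauses to be computable from an index.

\begin{proposition}[Finite axiomatization]\label{prop:finite}
From a finite signature $\Delta$ and an index of an r.e.\ set $\Gamma$ of simple clauses, one can compute a finite signature $\Delta'\supseteq\Delta$ and a finite set $\Gamma'$ of simple clauses over $\Delta'$ such that the models of $\Gamma$ are exactly the reducts of the models of $\Gamma'$.
\end{proposition}
\begin{proof}
\emph{Step 1: flexible sorts.}
There are no variables of flexible sorts, so we first represent these sorts by rigid ones.
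For each flexible sort $s$, add a rigid sort $\hat s$ and a flexible operation $\sy{val}\colon\hat s\to s$.
For a rigid sort $s$ of $\Delta$, put $\hat s=s$ and read $\sy{val}(k,t)$ as $t$. We apply $\sy{val}$ to tuples componentwise.
For each operation $\sigma\colon s_1\dots s_n\to s$ of $\Delta$ with $s$ flexible, add a rigid operation $\hat\sigma\colon\hat s_1\dots\hat s_n\to\hat s$ and the equation
\[
\forall z,\bar x\cdot\ \sy{val}(z,\hat\sigma(\bar x))=_z\sigma(z,\sy{val}(z,\bar x)).
\]
Call the new signature $\hat\Delta$, and the set of these equations $\Gamma_{\sy{val}}$.
Every $\Delta$-model $(W,M)$ expands to a model of $\Gamma_{\sy{val}}$: interpret each new sort $\hat s$ as $\prod_w M_{w,s}$, $\sy{val}$ as the projections, and $\hat\sigma$ pointwise.

\smallskip\noindent\emph{Step 2: flattening.}
A \emph{pattern} is a term $\sigma(\bar x)$, for a nominal or rigid operation $\sigma$ of $\hat\Delta$, or a term $\sigma(z,\sy{val}(z,\bar x))$, for a flexible operation $\sigma$ of $\Delta$ with rigid result sort.
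A \emph{shape} is an atom of one of the forms
\[
x=y,\quad p=y,\quad \lambda(\bar z),\quad \varpi(\bar x),\quad \pi(z,\sy{val}(z,\bar x)),\quad \sy{val}(z,x)=_z\sy{val}(z,y),
\]
where $p$ is a pattern and the variables have shared sorts of $\hat\Delta$.
Up to renaming, there are finitely many shapes $\alpha_1,\dots,\alpha_r$.
A simple clause is \emph{flat} if its atoms are obtained from shapes by substituting variables for variables, and $y=y$ is among its premises for each quantified variable $y$.

For a hybrid term $t$ over $\Delta[X]$, define $\hat t$ recursively.
Variables are unchanged, and a rigid $\sigma(t_1,\dots,t_n)$ becomes $\sigma(\hat t_1,\dots,\hat t_n)$.
A flexible $\sigma(k,t_1,\dots,t_n)$ becomes $\hat\sigma(\hat t_1,\dots,\hat t_n)$ if its sort is flexible, and $\sigma(k,\sy{val}(k,\hat t_1),\dots,\sy{val}(k,\hat t_n))$ otherwise.
By induction, $\Gamma_{\sy{val}}\models t=_k\sy{val}(k,\hat t)$ for all $t\in\Tm_k$.

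After this replacement, each atom of a clause of $\Gamma$ is a shape applied to terms built from variables by patterns.
Repeatedly replace an innermost pattern instance $p$ in these terms by a new quantified variable $y$, adding the premise $p=y$. Finally add the premises $y=y$.
We obtain an r.e.\ set $\hat\Gamma$ of flat clauses that is equivalent to $\Gamma$ in the models of $\Gamma_{\sy{val}}$.

\smallskip\noindent\emph{Step 3: an interpreter.}
Add a coding sort to $\hat\Delta$.
List the variables of each flat clause as $y_0,\dots,y_{m-1}$, and code the atom $\alpha_j(y_{i_1},\dots,y_{i_n})$ by $\langle j,i_1,\dots,i_n\rangle$.
Code the clause by $c\cons l$, where $c$ codes its conclusion and $l$ is the list of codes of its premises.

By~\cite{AN78}, there is a finite set $\Gamma_{\sy{code}}$ of simple clauses, over $\sy{nil}$, $\cons$ and new rigid relations on $U$, whose least Herbrand model interprets a predicate $\sy{Code}$ as the set of codes of $\hat\Gamma$.
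We may assume that all variables in $\Gamma_{\sy{code}}$ are guarded by a predicate $\sy{Pure}$, defined by $\sy{Pure}(\sy{nil})$ and $\sy{Pure}(u)\wedge\sy{Pure}(u')\imp\sy{Pure}(u\cons u')$.
The relations of the least Herbrand model then satisfy $\Gamma_{\sy{code}}$ in every free expansion as well.

Let $\Gamma'$ consist of $\Gamma_{\sy{val}}$, $\Gamma_{\sy{code}}$ and the universal closures of the clauses below, where $\sy{Nth}$, $\sy{Holds}$ and $\sy{All}$ are new rigid relations on $U$.
Clauses (I2) and (I3) are taken once for each shape $\alpha_j(x_1,\dots,x_n)$; in them, $i_1,\dots,i_n$ are variables of sort $U$, and $N$ stands for $\bigwedge_{q\le n}\sy{Nth}(e,i_q,\code{x_q})$.
\begin{align*}
&\sy{Nth}(u\cons e,0,u), \qquad \sy{Nth}(e,i,u)\imp\sy{Nth}(u'\cons e,\sy{nil}\cons i,u),\tag{I1}\\
&N\wedge\alpha_j(x_1,\dots,x_n)\imp\sy{Holds}(e,\langle j,i_1,\dots,i_n\rangle),\tag{I2}\\
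&N\wedge\sy{Holds}(e,\langle j,i_1,\dots,i_n\rangle)\imp\alpha_j(x_1,\dots,x_n),\tag{I3}\\
&\sy{All}(e,\sy{nil}),\qquad\sy{Holds}(e,c)\wedge\sy{All}(e,l)\imp\sy{All}(e,c\cons l),\tag{I4}\\
&\sy{Code}(c\cons l)\wedge\sy{All}(e,l)\imp\sy{Holds}(e,c).\tag{I5}
\end{align*}

Consider a model of $\Gamma'$, a clause of $\hat\Gamma$ with code $c\cons l$, and values $a_0,\dots,a_{m-1}$ that satisfy its premises.
For $e=\langle\code{a_0},\dots,\code{a_{m-1}}\rangle$ we obtain:
\begin{steps}
1 & $\sy{Nth}(e,i,\code{a_i})$ for all $i<m$ & by (I1)\\
2 & $\sy{All}(e,l)$ & by 1, (I2) and (I4)\\
3 & $\sy{Holds}(e,c)$ & by 2, $\Gamma_{\sy{code}}$ and (I5)\\
4 & the conclusion holds for $a_0,\dots,a_{m-1}$ & by 1, 3 and (I3)
\end{steps}
\noindent So the model satisfies $\hat\Gamma$, and its reduct satisfies $\Gamma$.

Conversely, expand a model of $\Gamma$ to a model of $\Gamma_{\sy{val}}$, hence of $\hat\Gamma$, and take its free expansion.
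Interpret the relations of $\Gamma_{\sy{code}}$ as in the least Herbrand model.
Interpret $\sy{Nth}$, $\sy{Holds}$ and $\sy{All}$, in this order, as the least relations that satisfy (I1), (I2) and (I4).
By freeness, $\sy{Nth}$ is a partial function of its first two arguments, and tuples and the maps $\iota_s$ are injective. This gives (I3).
For (I5), suppose $\sy{Code}(c\cons l)$ and $\sy{All}(e,l)$. Then $c\cons l$ codes a clause of $\hat\Gamma$.
Its premises $y_i=y_i$ provide unique elements $a_i$, of the right sorts, with $\sy{Nth}(e,i,\code{a_i})$.
By the definition of $\sy{Holds}$, these elements satisfy all the premises. So they satisfy the conclusion, and $\sy{Holds}(e,c)$ follows by (I2).
\end{proof}

\subsection{The upper level}

Fix a finite signature $\Delta$, an r.e.\ theory $T$ over $\Delta$, and an effective injective numbering $\#$ of the formulas of $L=L(\Delta)$.
Extend $\Delta$ with a coding sort $U$, a rigid unary relation $R$ on $U$, a flexible unary relation $Q$ on $U$, a new unary nominal operation $\sigma$, and a new modality $\lambda$.

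Let $\varphi$ be an $L$-formula with free variables among $v_1,\dots,v_m$, and $\bar x$ a tuple of $m$ variables of shared sorts of $\Delta$, not necessarily distinct. Put
\[
\code{\varphi,\bar x}=\langle\#\varphi,\code{x_1},\dots,\code{x_m}\rangle\qquad\text{and}\qquad R_\varphi(\bar x)=R(\code{\varphi,\bar x}).
\]
For an action $\act$ of $\Delta$ and an $L$-formula $\eta(u,u',\bar v)$, put
\[
\eta_{\act,n}=\forall u,u'\,(\eta\to\neg\act^{\le n}(u,u'))\qquad\text{and}\qquad\eta_{\act,*}=\forall u,u'\,(\eta\to\neg\act^*(u,u')).
\]
Let $\Gamma_T$ be the r.e.\ set of the following simple clauses, where $X$ ranges over blocks of variables of shared sorts of $\Delta$, and all tuples are taken from $X$:
\begin{itemize}
\item[(C1)] $\forall X\cdot(\rho\imp R_\varphi(\bar x))$ and $\forall X\cdot(R_\varphi(\bar x)\imp\rho)$, whenever $\varphi(\bar x)$ is an atom $\rho$ over $\Delta[X]$;
\item[(C2)] $\forall X\cdot\bigl(\bigwedge_{i=1}^l R_{\varphi_i}(\bar x_i)\imp R_{\varphi_0}(\bar x_0)\bigr)$, whenever $l\ge0$ and $\varphi_0(\bar x_0)$ is a first-order consequence of $\Ax(\Delta[X])\cup T^\flat\cup\{\varphi_1(\bar x_1),\dots,\varphi_l(\bar x_l)\}$;
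\item[(C3)] $\forall X\cdot\bigl(R_{\eta_{\act,n}}(\bar x)\imp Q(\sigma^n(o),\code{\eta_{\act,*},\bar x})\bigr)$, for all $\eta$, $\act$ and $n$.
\end{itemize}
The program $\Pi^\infty_T$ consists of $\Gamma_T$, $\Gr(\lambda,\sigma)$ and the clause
\[
\Omega\;=\;\forall y\cdot\Bigl(\bigl(\at{o}[\lambda^*]\,\store{z}Q(z,y)\bigr)\imp R(y)\Bigr).
\]
Together, (C3) and $\Omega$ express an $\omega$-rule for iteration, with the worlds $\sigma^n(o)$ serving as a counter.
An expansion cannot add worlds, so this counter may be finite. The next proof shows that it can still be made long enough.

\begin{lemma}[Expansion]\label{lem:expand}
Every model $A$ of $T$ is the reduct of a model of $\Pi^\infty_T$.
\end{lemma}
\begin{proof}
Take the free expansion of $A$, and let $R$ consist of the elements $\code{\varphi,\bar a}$ such that $A^\flat\models\varphi(\bar a)$.
By freeness, $R_\varphi(\bar a)$ holds iff $A^\flat\models\varphi(\bar a)$.
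This gives (C1). It also gives (C2), because $A^\flat$ satisfies $\Ax(\Delta[X])\cup T^\flat$ under every well-sorted interpretation of $X$.

Let $\kappa$ be the number of worlds of $A$ if that number is finite, and $\omega$ otherwise.
Choose distinct worlds $w_i$, for $i<\kappa$, with $w_0=A_o$.
Let $\sigma$ send $w_i$ to $w_{i+1}$ when $i+1<\kappa$, and fix every other world. Let $\lambda$ be the graph of $\sigma$, and let $Q$ be least such that (C3) holds.

To check $\Omega$, suppose that $Q$ holds of $y$ at every $w_i$.
Then $y=\code{\eta_{\act,*},\bar a}$, where $\eta$, $\act$ and $\bar a$ are determined by $y$. For each $i<\kappa$:
\begin{steps}
1 & $A^\flat\models\eta_{\act,n}(\bar a)$ for some $n$ with $\sigma^n(w_0)=w_i$ & since $Q$ is least\\
2 & $n\ge i$ & by the choice of $\sigma$\\
3 & $A^\flat\models\eta_{\act,i}(\bar a)$ & since $\act^{\le i}$ implies $\act^{\le n}$
\end{steps}
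\noindent A shortest $\act$-path repeats no world, so its length is less than $\kappa$.
Hence $A^\flat\models\eta_{\act,*}(\bar a)$, which means that $R(y)$ holds.
\end{proof}

For the other direction we use the omitting types theorem~\cite[Section 2.2]{CK90}: a consistent theory in a countable first-order language has a model that omits each of countably many given types, provided that, for each of these types, no formula consistent with the theory implies all its members modulo the theory.

\begin{lemma}[Closure]\label{lem:closure}
Let $C$ be a countable set of new constants of shared sorts of $\Delta$, and $B$ a model of $\Pi^\infty_T$ in which $C$ is interpreted.
Let $E$ be the set of atoms over $\Delta[C]$ that are true in $B$.
Then every atom over $\Delta[C]$ entailed by $T\cup E$ belongs to $E$.
\end{lemma}
\begin{proof}
Let $\Theta$ be the set of $L(\Delta[C])$-sentences $\varphi(\bar c)$ such that $B\models R_\varphi(\bar c)$, with $\bar c$ from $C$.
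A first-order derivation uses finitely many hypotheses and constants, so (C2) gives:
\begin{equation}\label{eq:closed}
\text{if }\ \Ax(\Delta[C])\cup T^\flat\cup\Theta\vdash\varphi(\bar c),\ \text{ then }\ B\models R_\varphi(\bar c).
\end{equation}
Thus $\Theta$ includes $\Ax(\Delta[C])$ and $T^\flat$. By (C1), it includes $E$ too.

Let $\rho\notin E$ be an atom over $\Delta[C]$. By~\eqref{eq:closed} and (C1), the theory $\Theta'=\Theta\cup\{\neg\rho\}$ is consistent.
Suppose that a formula $\zeta(u,u')$ implies every member of $\tau_\act$ modulo $\Theta'$.
Write $\zeta\wedge\neg\rho$ as $\eta(u,u',\bar c)$, where $\eta$ is an $L$-formula. Then:
\begin{steps}
1 & $\Theta\vdash\eta_{\act,n}(\bar c)$ for all $n$ & by the choice of $\zeta$\\
2 & $B\models R_{\eta_{\act,n}}(\bar c)$ for all $n$ & by~\eqref{eq:closed}\\
3 & $B\models Q(\sigma^n(o),\code{\eta_{\act,*},\bar c})$ for all $n$ & by (C3)\\
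4 & $B\models R_{\eta_{\act,*}}(\bar c)$ & by $\Gr(\lambda,\sigma)$ and $\Omega$\\
5 & $\Theta'\vdash\forall u,u'\,(\zeta\to\neg\act^*(u,u'))$ & by the definition of $\Theta$\\
6 & $\zeta$ is inconsistent with $\Theta'$ & since $\act^*(u,u')\in\tau_\act$
\end{steps}
\noindent So $\Theta'$ has a model $S$ that omits every $\tau_\act$, that is, a standard model.
Then $S^\sharp$ satisfies $T\cup E$ but not $\rho$.
\end{proof}

Let $\Pi_T$ be the finite program obtained from $\Pi_T^\infty$ by replacing $\Gamma_T$ with the finite set given by Proposition~\ref{prop:finite}.
It is computable from $\Delta$ and an index of $T$, and all its clauses except $\Omega$ are simple.
The models of $\Pi^\infty_T$ are exactly the reducts of the models of $\Pi_T$, so Lemmas~\ref{lem:expand} and~\ref{lem:closure} hold for $\Pi_T$ as well.

\begin{corollary}\label{cor:answers}
Let $T$ be any r.e.\ theory over a finite signature $\Delta$, and $C$ a countable set of new nominal or rigid constants.
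For every set $E\cup\{\rho\}$ of atoms over $\Delta[C]$, we have $T\cup E\models\rho$ iff $\Pi_T\cup E\models\rho$.
\end{corollary}
\begin{proof}
The `if' part follows from Lemma~\ref{lem:expand}. The `only if' part follows from Lemma~\ref{lem:closure}, applied to an arbitrary model of $\Pi_T\cup E$.
\end{proof}

\begin{theorem}[Expressive completeness]\label{thm:complete}
For an r.e.\ theory $T$ over a finite signature $\Delta$, these statements are equivalent:
\begin{enumerate}
\item $T$ admits initial semantics.
\item The models of $T$ are exactly the $\Delta$-reducts of the models of the finite program $\Pi_T$, and they are closed under submodels.
\item For some finite program $\Pi$ over a signature that includes $\Delta$, the models of $T$ are exactly the submodels of the $\Delta$-reducts of the models of $\Pi$.
\end{enumerate}
\end{theorem}
\begin{proof}
\leavevmode
\case{$1\imp2$}
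By Lemma~\ref{lem:expand}, it suffices to show that $A\models T$ whenever $A$ is a submodel of the reduct of a model $B$ of $\Pi_T$.
Let $S$ be a countable elementary substructure of $A^\flat$; it is standard.
Let $C$ contain one constant for each element of $S$ that has a shared sort, interpreted as that element in $S$, $A$ and $B$.
Over $\Delta[C]$ we have:
\begin{steps}
1 & $S^\sharp$ is named & by the choice of $C$\\
2 & $S^\sharp$, $A$ and $B$ satisfy the same $\Delta[C]$-atoms & since $S$ is elementary in $A^\flat$ and $A$ is a submodel of the reduct of $B$\\
3 & every atom entailed by $T\cup\At(S^\sharp)$ is true in $S^\sharp$ & by 2 and Lemma~\ref{lem:closure}\\
4 & $S^\sharp\models T$ & by Lemma~\ref{lem:closed}, since $T$ admits initial semantics\\
5 & $A\models T$ & since $S\models T^\flat$, and so $A^\flat\models T^\flat$
\end{steps}
\case{$2\imp3$} Take $\Pi=\Pi_T$.
\case{$3\imp1$}
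Consider any set $C$ of new constants and any set $E$ of atoms over $\Delta[C]$.
By Theorem~\ref{thm:init}, $\Pi\cup E$ has an initial model $J$.
The values of the $\Delta[C]$-terms form a reachable submodel $I$ of the $\Delta[C]$-reduct of $J$. It satisfies $E$, and by hypothesis it satisfies $T$.

Let $B$ be a model of $T\cup E$.
Its $\Delta$-reduct is a submodel of the reduct of some model $B'$ of $\Pi$.
Interpret $C$ in $B'$ as in $B$. Then $B'\models\Pi\cup E$, so there is a homomorphism $J\to B'$.
It sends $J_t$ to $B'_t=B_t$ for each $\Delta[C]$-term $t$, and therefore restricts to a homomorphism $I\to B$.
This homomorphism is unique because $I$ is reachable.
\end{proof}

\section{The need for hidden symbols}\label{sec:hidden}

Let $\Delta_0$ be the signature with empty $\Sigma$ and the following nominal symbols: a constant $o$, a unary operation $\sigma$, binary operations $\sy{add}$ and $\sy{mul}$, a modality $\lambda$, and unary relations $r$ and $g$.
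We show that no effective fragment captures initial semantics over $\Delta_0$.
The plan is to attach a sentence to each recursive linear order, in such a way that a complete fragment would give a $\Sigma^1_1$ test for well-foundedness.

\subsection{Arithmetical conditions}

Let $\Gamma_{\sy{ar}}$ consist of $\Gr(\lambda,\sigma)$ and the four universally quantified recursion equations for $\sy{add}$ and $\sy{mul}$, with $o$ as zero and $\sigma$ as successor.
For $x\subseteq\omega$, let $N(x,0)$ and $N(x,1)$ be the models of $\Gamma_{\sy{ar}}$ given by the standard natural numbers, with $r$ interpreted as $x$, and $g$ as $\emptyset$ and $\{0\}$, respectively.
In these models each action denotes an r.e.\ relation, uniformly and independently of $x$.
Hence, for every sentence $\psi$, the families
\[
\mathcal A_\psi=\{x\mid N(x,1)\models\psi\text{ and }N(x,0)\not\models\psi\}\qquad\text{and}\qquad\mathcal B_\psi=\{x\mid N(x,0)\models\psi\}
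\]
are arithmetical, with definitions computable from $\psi$.

\begin{lemma}\label{lem:meet}
Suppose that $\{\psi\}\cup E$ has a reachable initial model for every set $E$ of atoms over $\Delta_0$.
Then there are no $x\in\mathcal A_\psi$ and $y\in\mathcal B_\psi$ with $x\subseteq y$.
\end{lemma}
\begin{proof}
Otherwise $\At(N(x,0))=\At(N(x,1))\cap\At(N(y,0))$, and both models on the right satisfy $\psi$.
So every atom entailed by $\{\psi\}\cup\At(N(x,0))$ is true in $N(x,0)$.
Lemma~\ref{lem:closed} gives $N(x,0)\models\psi$, contrary to $x\in\mathcal A_\psi$.
\end{proof}

\begin{lemma}\label{lem:arith}
From an arithmetical definition of a family $\cU\subseteq\mathcal P(\omega)$, one can compute a sentence $\varphi_\cU$ over $\Delta_0$ such that:
\begin{enumerate}
\item $N(x,1)\models\varphi_\cU$ for all $x$, and $N(x,0)\models\varphi_\cU$ iff $x\notin\cU$;
\item $\varphi_\cU\models g(o)$ iff $\cU=\mathcal P(\omega)$;
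\item if $\cU$ is closed under supersets, then $\varphi_\cU$ admits initial semantics.
\end{enumerate}
\end{lemma}
\begin{proof}
For a model $A$ of $\Gamma_{\sy{ar}}$, put $r(A)=\{n\mid A\models r(\sigma^n(o))\}$.
The sentence
\[
\sy{loop}=\exists z\cdot\bigl(\lambda^*(o,z)\wedge(\lambda;\lambda^*)(z,z)\bigr)
\]
holds in $A$ iff the map $n\mapsto A_{\sigma^n(o)}$ is not injective.
If that map is injective, it is an isomorphism from standard arithmetic, with the predicate $r(A)$, onto the worlds $z$ that satisfy $\lambda^*(o,z)$.
Let $\chi$ be the disjunction of $\sy{loop}$ and the definition of $\cU$, written with $r$ for the set variable and with all quantifiers restricted to these worlds.
Then $\chi$ does not depend on the current world, and
\[
A\models\chi\quad\text{iff}\quad A\models\sy{loop}\ \text{ or }\ r(A)\in\cU.
\]
Put $\varphi_\cU=\bigwedge\Gamma_{\sy{ar}}\wedge(\chi\imp g(o))$. Items 1 and 2 follow at once.
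A homomorphism $A\to B$ preserves $\sy{loop}$ and forces $r(A)\subseteq r(B)$.
So $\chi$ is $\Gamma_{\sy{ar}}$-stable if $\cU$ is closed under supersets, and item 3 follows from Theorem~\ref{thm:init}.
\end{proof}

This already measures the distance between programs and Horn clauses; compare Proposition~\ref{prop:horn}.

\begin{corollary}
Entailment of an atom by a finite program over a finite signature is $\Pi^1_1$-complete.
\end{corollary}
\begin{proof}
We have $\Pi\models\rho$ iff every countable standard model of $\Pi^\flat$ satisfies $\rho$, which is a $\Pi^1_1$ condition.
Deciding whether an arithmetical family is all of $\mathcal P(\omega)$ is $\Pi^1_1$-complete.
By Lemma~\ref{lem:arith}(2) and Corollary~\ref{cor:answers}, that problem reduces to $\Pi_{\{\varphi_\cU\}}\models g(o)$.
\end{proof}

\subsection{Families of sets from linear orders}

Let $\prec$ be a recursive strict linear order on $\omega$, extended to $\omega\cup\{-1\}$ with $-1$ as least element.
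A \emph{$\prec$-space} is a set $D$ with a symmetric function $d\colon D^2\to\omega\cup\{-1\}$ such that, for all $p,q,q'\in D$, we have $d(p,p)=-1$ and:
\begin{itemize}
\item[(S1)] if $d(p,q)=-1$, then $d(p,q')=d(q,q')$;
\item[(S2)] if $d(p,q)=d(p,q')=n\in\omega$, then $d(q,q')\prec n$.
\end{itemize}
It is \emph{full} if $D\neq\emptyset$ and, for all $p\in D$ and $n\in\omega$, there is $q\in D$ with $d(p,q)=n$.

Let $G$ be the set of finite subsets of $\omega$, and $G^+=G\setminus\{\emptyset\}$.
For $a,b\in G$, let $\delta(a,b)$ be the $\prec$-greatest element of the symmetric difference $a\sd b$, or $-1$ if $a=b$.
Then $(G,\delta)$ is a $\prec$-space, where (S2) follows from $b\sd c=(a\sd b)\sd(a\sd c)$.
It is full because $\delta(a,a\sd\{n\})=n$.

Identify $\omega$ recursively with $\omega\times\omega\times\mathbb Z$, so that each $x\subseteq\omega$ is a set of triples.
If $x$ is the graph of a partial function $\omega\times\omega\to\mathbb Z$, define
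\[
D_x=\{p\mid x(p,q)\text{ is defined for all }q\ne p\},\qquad d_x(p,q)=x(p,q)+x(q,p)
\]
for distinct $p,q\in D_x$, and put $d_x(p,p)=-1$.
Let $\cU_\prec$ consist of all sets $x$ \emph{except} the graphs of partial functions for which $(D_x,d_x)$ is a $\prec$-space that is not full.
This family is arithmetical.

\begin{lemma}\label{lem:up}
If $\prec$ is a well-order, then $\cU_\prec$ is closed under supersets.
\end{lemma}
\begin{proof}
Suppose that $x\subseteq y$, $x\in\cU_\prec$ and $y\notin\cU_\prec$.
Then $y$ is a partial function, and so is $x$. Moreover, $(D_x,d_x)$ is a subspace of the $\prec$-space $(D_y,d_y)$.
Since $x\in\cU_\prec$, this subspace is full.

Given $p'\in D_y$, choose $p\in D_x$ with $d_y(p,p')$ as $\prec$-small as possible.
If this distance were some $n\in\omega$, fullness would give $q\in D_x$ with $d_y(p,q)=n$. Then $d_y(q,p')\prec n$ by (S2), against the choice of $p$.
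So $d_y(p,p')=-1$, and by (S1) there are points at every distance from $p'$.
Hence $(D_y,d_y)$ is full, which contradicts $y\notin\cU_\prec$.
\end{proof}

Let $P=\{(p,q)\in\omega^2\mid p<q\}$, where $<$ is the usual order.
For $u\in G^\omega$ and $s\in\mathbb Z^P$, let $t_{u,s}$ be the partial function given, for $p<q$, by
\[
t_{u,s}(p,q)=s(p,q)\qquad\text{and}\qquad t_{u,s}(q,p)=\delta(u_p,u_q)-s(p,q).
\]
Thus each distance is split into two summands, kept in different rows.
Consider the following Polish spaces, which are products of countable discrete spaces, and their maps to $\mathcal P(\omega)$:
\begin{align*}
\mathcal X&=G^\omega\times2^\omega\times\mathbb Z^P, & \Phi(u,D,s)&=t_{u,s}\text{ restricted to }D\times\omega,\\
\mathcal Y&=(G^+)^\omega\times\mathbb Z^P, & \Psi(v,s)&=t_{v,s}.
\end{align*}
Both maps are continuous.
For $x=\Phi(u,D,s)$ we have $D_x=D$ and $d_x(p,q)=\delta(u_p,u_q)$.
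For $y=\Psi(v,s)$ we have $D_y=\omega$ and $d_y(p,q)=\delta(v_p,v_q)$.

\begin{lemma}[The well-founded case]\label{lem:wf}
If $\prec$ is a well-order, then $\Phi^{-1}(\cU_\prec)$ is comeagre and $\Psi^{-1}(\cU_\prec)$ is empty.
\end{lemma}
\begin{proof}
For each $a\in G$, the points of $\mathcal X$ with $u_p=a$ for some $p\in D$ form a dense open set.
On the intersection of these sets, $\Phi(u,D,s)$ describes a full space.

Next, $\Psi(v,s)$ always describes a $\prec$-space.
Choose $p$ with $n=\delta(v_p,\emptyset)$ as $\prec$-small as possible; we have $n\in\omega$ because $v_p\neq\emptyset$.
If $\delta(v_p,v_q)=n$ for some $q$, then $\delta(v_q,\emptyset)\prec n$ by (S2) in $G$, which is impossible.
So the space is not full.
\end{proof}

\begin{lemma}[The ill-founded case]\label{lem:if}
Suppose that $\prec$ is not a well-order.
Let $\mathcal A,\mathcal B\subseteq\mathcal P(\omega)$ be Borel sets such that $\Phi^{-1}(\mathcal A)$ is non-meagre and $\Psi^{-1}(\mathcal B)$ is comeagre.
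Then $x\subseteq y$ for some $x\in\mathcal A$ and $y\in\mathcal B$.
\end{lemma}
\begin{proof}
We first construct a map $j\colon G\to G^+$ that preserves $\delta$.
Let $K$ be the set of terms of an infinite $\prec$-descending sequence.
For $a\in G$, the non-empty set $a\sd K$ has a $\prec$-greatest element $m(a)$. Put
\[
j(a)=\{m(a)\}\cup\{n\in a\mid n\prec m(a)\}.
\]
If $m(a)=m(b)$, then $a$ and $b$ agree on all $n\succeq m(a)$, so $j(a)\sd j(b)=a\sd b$.
If $m(b)\prec m(a)$, then $m(a)$ is the greatest element both of $j(a)\sd j(b)$ and of $a\sd b=(a\sd K)\sd(b\sd K)$.
Hence $j$ preserves $\delta$.

Let $\mathcal Z=\mathcal X\times(G^+)^\omega$, and define $\Lambda\colon\mathcal Z\to\mathcal Y$ by $\Lambda(u,D,s,z)=(v,s')$, where
\[
v_p=\begin{cases}j(u_p)&\text{if }p\in D,\\ z_p&\text{if }p\notin D,\end{cases}
\qquad
s'(p,q)=\begin{cases}s(p,q)&\text{if }p\in D,\\ s(p,q)+\delta(v_p,v_q)-\delta(u_p,u_q)&\text{if }p\notin D.\end{cases}
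\]
We check that $\Phi(u,D,s)\subseteq\Psi(v,s')$. Let $p<q$.
The entry $(p,q)$ is present on the left only if $p\in D$, and then $s'(p,q)=s(p,q)$.
The entry $(q,p)$ is present on the left only if $q\in D$, and then
\[
\delta(v_p,v_q)-s'(p,q)=\delta(u_p,u_q)-s(p,q).
\]
For $p\in D$ this equation holds because $j$ preserves $\delta$, and for $p\notin D$ it holds by the definition of $s'$.

The map $\Lambda$ is continuous, and we claim that it is open.
Consider a basic open set of $\mathcal Z$ that fixes exactly the coordinates whose indices are all below $n$; such sets form a base.
Its image lies in a basic open set of $\mathcal Y$ of the same form, and it is the whole of that set.
Indeed, to reach a given $(v,s')$, take $p\notin D$ and $z_p=v_p$ for all $p\ge n$, choose the remaining $u_p$ arbitrarily, and solve for $s(p,q)$ when $q\ge n$.

Under a continuous open map, preimages of dense open sets are dense and open.
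So $\Lambda^{-1}(\Psi^{-1}(\mathcal B))$ is comeagre in $\mathcal Z$.
The Borel set $\Phi^{-1}(\mathcal A)$ is comeagre in some non-empty open set, so the same is true of $\Phi^{-1}(\mathcal A)\times(G^+)^\omega$.
By Baire's theorem, these two subsets of $\mathcal Z$ have a common point.
It yields $x=\Phi(u,D,s)\in\mathcal A$ and $y=\Psi(v,s')\in\mathcal B$ with $x\subseteq y$.
\end{proof}

\begin{theorem}[No effective fragment]\label{thm:nosyntax}
Let $F$ be a $\Sigma^1_1$ set of sentences over $\Delta_0$, for instance an r.e.\ one.
Suppose that $\{\psi\}\cup E$ has a reachable initial model for every $\psi\in F$ and every set $E$ of atoms over $\Delta_0$.
Then some sentence over $\Delta_0$ admits initial semantics but is not equivalent to any subset of $F$.
\end{theorem}
\begin{proof}
Assume the contrary. We claim that a recursive linear order $\prec$ on $\omega$ is a well-order iff
\begin{equation}\label{eq:test}
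\text{for some }\psi\in F,\quad\Phi^{-1}(\mathcal A_\psi)\text{ is non-meagre and }\Psi^{-1}(\mathcal B_\psi)\text{ is comeagre.}
\end{equation}
If $\prec$ is not a well-order, then~\eqref{eq:test} fails by Lemmas~\ref{lem:if} and~\ref{lem:meet}.
If $\prec$ is a well-order, then:
\begin{steps}
1 & $\varphi_{\cU_\prec}$ admits initial semantics & by Lemmas~\ref{lem:up} and~\ref{lem:arith}(3)\\
2 & $\varphi_{\cU_\prec}$ is equivalent to some $F'\subseteq F$ & by our assumption\\
3 & $\cU_\prec=\bigcup_{\psi\in F'}\mathcal A_\psi$ and $\mathcal P(\omega)\setminus\cU_\prec=\bigcap_{\psi\in F'}\mathcal B_\psi$ & by Lemma~\ref{lem:arith}(1)\\
4 & $\Phi^{-1}(\mathcal A_\psi)$ is non-meagre for some $\psi\in F'$ & by 3 and Lemma~\ref{lem:wf}, as $F'$ is countable\\
5 & $\Psi^{-1}(\mathcal B_\psi)=\mathcal Y$ for this $\psi$ & by 3 and Lemma~\ref{lem:wf}
\end{steps}
\noindent This proves the claim.

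We now estimate the complexity of~\eqref{eq:test} as a property of an index $e$ of $\prec$, by the usual definability argument for Cohen forcing.
Let $\beta(x)$ be an arithmetical formula with no free number variables, and $V\subseteq\mathcal X$ a non-empty basic open set.
Write $V\Vdash\beta$ if $\{\xi\mid\beta(\Phi(\xi))\}$ is comeagre in $V$.
For atomic $\beta$, membership in this set depends computably on $e$ and on a known finite set of coordinates. Then $V\Vdash\beta$ says that the set includes $V$, which is an arithmetical condition.
The relation $\Vdash$ commutes with conjunction and with universal number quantifiers.
By the Baire property, $V\Vdash\neg\beta$ iff no non-empty basic open $V'\subseteq V$ has $V'\Vdash\beta$.
So, by induction, $V\Vdash\beta$ is expressed by an arithmetical formula in $e$ and $V$ that can be computed from $\beta$. The same holds for $\mathcal Y$ and $\Psi$.

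A Borel set is non-meagre iff it is comeagre in some such $V$.
Hence the condition on $\psi$ in~\eqref{eq:test} is equivalent to a sentence of first-order arithmetic computed from $e$ and $\psi$.
Arithmetical truth is $\Delta^1_1$ and $F$ is $\Sigma^1_1$, so~\eqref{eq:test} is $\Sigma^1_1$ in $e$.
Being an index of a linear order is arithmetical, so the set of indices of recursive well-orders of $\omega$ is $\Sigma^1_1$.
This is impossible, because that set is $\Pi^1_1$-complete~\cite[Chapter 16]{Rog67}.
\end{proof}

Every program is a union of finite programs.
Taking for $F$ the conjunctions of the finite programs over $\Delta_0$, we see that some sentence admits initial semantics without being equivalent to any program, finite or infinite, over its own signature.
By Theorem~\ref{thm:complete}, a finite program with hidden symbols does define it.

\section{Related work}\label{sec:related}

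The closest work is~\cite{GT19}, which builds on studies of initiality in hybrid logics by Diaconescu~\cite{Dia16} and \Gaina~\cite{Gai17}.
We take from it the logic, atomic initiality, and the idea of testing clauses in the initial model of their atomic consequences.
Its Horn clauses were given a Birkhoff calculus in~\cite{GT19b}.
Necessity in the conditions of clauses is not new.
It occurs in temporal Datalog~\cite{BKRXZ18}, and \Gaina~\cite{Gai24} proves initiality and Herbrand's theorem for satisfiable sets of clauses of this kind in a hybrid-dynamic quantum logic, whose basic actions are functions on a fixed Hilbert space.
Our operational actions transfer that idea to a setting with first-order data, where the clauses themselves determine the worlds and their equality.
Those results give sufficient conditions for initiality. Theorems~\ref{thm:complete} and~\ref{thm:nosyntax} address the converse.

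Converses are classical in universal algebra and algebraic specification, through the work of Mal'cev~\cite{Mal73}, Mahr and Makowsky~\cite{MM84}, and Tarlecki~\cite{Tar86}.
Proposition~\ref{prop:reflect} is a form of the subdirect-product argument from that tradition, and Lemma~\ref{lem:closed} is a form of its diagram argument.
That approach leads to ordinary Horn clauses when compactness is available, and to classes of infinitary implications in general.
The logic $\HDFOLS$ is not compact, yet Theorem~\ref{thm:complete} provides a finite, computable presentation inside the logic.

The proof of that theorem combines known techniques: finite axiomatization with additional symbols~\cite{Kle52,CV58}, definability by definite clauses~\cite{AN78}, and the completeness of $\omega$-logic via omitting types~\cite{CK90}.
An omitting types theorem for a hybrid-dynamic logic is proved in~\cite{GBK23}.
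What has to be added here is the treatment of flexible sorts, and an encoding of the $\omega$-rule by one clause that remains sound when there are only finitely many worlds.

Theorem~\ref{thm:nosyntax} exploits a gap between monotonicity and its syntactic counterparts.
Gaps of this kind were found by Ajtai and Gurevich~\cite{AG87} for finite structures, and by Dougherty~\cite{Dou87} for levels of the Borel hierarchy.
The use of full spaces, which cannot be enlarged when the order is well-founded, was suggested by Tait's counterexample~\cite{Tai59} and by Deissler's rank analysis of minimal models~\cite{Dei77}.
No result of these four papers is used in the proofs.

\section{Conclusions and further work}\label{sec:concl}

The initiality and Herbrand theorems of~\cite{GT19} extend to programs, whose conditions may inspect infinite runs.
For r.e.\ theories over finite signatures, nothing more can be gained once hidden symbols are allowed: finitely many simple clauses and the clause $\Omega$ define every theory that admits initial semantics.
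Without hidden symbols, no effective fragment is complete over $\Delta_0$.
The additional expressive power has a cost, since atomic entailment becomes $\Pi^1_1$-complete and so has no complete effective proof procedure.

Our converse concerns reachable initial models, which are the ones that yield answer substitutions.
We leave open the description of the theories whose extensions by facts have initial models that need not be reachable.
It would also be useful to know whether Theorem~\ref{thm:nosyntax} holds for some signature whose only operations are constants, and which restrictions on programs make query answering decidable while retaining rules such as~\eqref{eq:example}.

\end{document}
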